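\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\LL}{\boldsymbol{L}}
\newcommand{\MM}{\boldsymbol{M}}
\newcommand{\GG}{\boldsymbol{G}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

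\title{Balancing Opinions in an Undirected Social Network
With a Single Pair of Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a social network must contain two individuals who, as the
only leaders of two opposing parties in the French-DeGroot model, hold the
average opinion near $1/2$. For connected, unweighted, undirected networks
with $n$ nodes and absolute leaders, we prove that some pair deviates from
$1/2$ by at most $6n^{-1/3}$. For every large $n$, we construct such a
network in which all pairs deviate by $\Omega(n^{-1/3})$. More generally,
when the edge weights lie in $[1,W]$ and both leaders have stubbornness
$\kappa\geq 1$, the worst-case deviation of the best pair has order
$\min\{1,(W/n)^{1/3},(\kappa/n)^{1/2}\}$. We also show that in every
connected, unweighted, undirected network, at least $(1/2-o(1))n$ nodes can
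be neutralized to within $o(1)$ by a single rival, and that the fraction
$1/2$ is optimal. The guarantee fails for directed networks, even unweighted
ones of bounded degree.
\end{abstract}

\section{Introduction}

In the French-DeGroot model~\cite{Fre56,DeG74}, individuals repeatedly move
their opinions toward those of their neighbors. If two parties with opinions
$0$ and $1$ each control some leaders, the network settles at a steady state
that depends on where the leaders are. Yi, Castiglia, and
Patterson~\cite{YCP19} proposed choosing the leaders of one party so that the
average opinion comes close to a prescribed value, with the neutral value
$1/2$ as a motivating case. For one leader per party in an undirected
network, they showed that the deviation from $1/2$ is governed by the ratio
of two quantities: the gap between the inverse information centralities of
the leaders, and the effective resistance between them.

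That formula tests whether two given individuals are evenly matched. It does
not say whether any two are. Among many nodes, two must have similar
centralities, but they may also be close in resistance, and then the ratio
need not be small. In this paper, we ask how well the best pair of leaders
balances an arbitrary network, and how many individuals have an evenly
matched rival. The value $1/2$ is the only target for which a universal
guarantee is possible, because every pair of equally stubborn leaders in an
unweighted complete graph produces exactly this average.

We answer both questions for connected undirected networks. Suppose first
that the network is unweighted and that the leaders are absolute, meaning
that their opinions never change. Then some pair is balanced to within
$6n^{-1/3}$, and the exponent $1/3$ cannot be improved. Moreover, once the
tolerance is much larger than $n^{-1/3}$, at least a fraction $1/2-o(1)$ of
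the nodes have a rival. For tolerances tending to zero, no larger fraction
can be guaranteed. Thus, as a vanishing tolerance passes the scale
$n^{-1/3}$, the guaranteed fraction rises from $0$ to $1/2$ and stays there.

We then determine, up to absolute constants, how the best balance depends on
a bound $W$ on the edge weights and on a common stubbornness $\kappa\geq1$
of the leaders, where weights are at least $1$. In particular, asymptotically
balanced pairs are guaranteed exactly when $\min\{W,\kappa\}=o(n)$. Finally,
we give unweighted directed networks in which all pairs of absolute leaders
are unbalanced by a constant.

\subsubsection*{Related work}

The closest work is~\cite{YCP19}, from which we take the two leader models
and the two-leader formula. Its experiments find a nearly perfect rival for a
random leader in a directed retweet network. Its approximation guarantee
compares an algorithm with the optimum of a given instance, whereas we bound
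the optimum itself over all instances. Steady states with stubborn agents
were related to random walks and electrical networks in~\cite{ACFO13,CF16}.
Leader placement has been studied for maximizing
influence~\cite{VFFO14,HZ18,MA19}, for maximizing
diversity~\cite{MP18}, and for controlling disagreement and
polarization~\cite{YP19}. We know of no earlier result that guarantees a
balanced pair in every undirected network.

Two lines of work in combinatorics ask questions of a similar form. Kahn and
Saks~\cite{KS84} proved that every finite partial order other than a chain
has two elements whose order in a random linear extension is far from
certain. Our question concerns the order in which a random walk first visits
two nodes, and we use none of their methods. Graphs in which all nodes have
distinct centralities have been studied for distance sums~\cite{AK18} and for
betweenness~\cite{LWW17}. Our lower bound needs more than distinctness: the
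values must be separated in proportion to effective resistance.

We borrow several tools. The trace inequality in
Appendix~\ref{degree.app} is a variant of Foster's theorem~\cite{Fos49},
combined with the star-mesh transform. Our construction uses the graphs with
a single repeated degree from~\cite{BC67}. It is guided by the observation
that resistances in dense, well-connected graphs are determined to first
order by degrees~\cite{LRH14}.

\subsubsection*{Paper outline}

Section~\ref{pre.sec} fixes notation, and Section~\ref{prob.sec} states the
model and the questions. Section~\ref{analysis.sec} gives the upper bounds.
Section~\ref{cons.sec} gives the matching constructions and treats directed
networks. Section~\ref{conc.sec} concludes. The longer proofs are in the
Appendix.

\section{Preliminaries}
\label{pre.sec}

\paragraph*{Vectors and Matrices}
We write $\ee_u$ for a standard basis vector, $\one$ for the all-one vector,
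and $\bb_{u,v}=\ee_u-\ee_v$. The pseudoinverse of $\LL$ is $\LL^\dag$, and
$\preceq$ is the positive semidefinite order.

\paragraph*{Graphs}
Except in Section~\ref{dir.sec}, $\Gcal=(\Vcal,\Ecal,w)$ is a connected
undirected graph with $n\geq2$ nodes and without loops or parallel edges. Its
edge weights lie in $[1,W]$, so $W=1$ is the unweighted case. We put
$w(u,v)=0$ for non-edges. The weighted degree of $u$ is
$d_u=\sum_v w(u,v)$, and $\LL$ is the Laplacian. A function $g$ is
\emph{harmonic} at $x$ if $(\LL g)_x=0$.

\paragraph*{Effective Resistance and Information Centrality}
The effective resistance between $u$ and $v$ is
$R_{u,v}=\bb_{u,v}^\top\LL^\dag\bb_{u,v}$. We use the following standard
facts~\cite{DS84,KR93}.
\begin{itemize}
\item[(R1)] $R$ is a metric. If removing $z$ separates $u$ from $v$, then
$R_{u,v}=R_{u,z}+R_{z,v}$.
\item[(R2)] $R_{u,v}\geq 1/d_u$ for $u\neq v$, and
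$R_{u,v}\leq 1/w(u,v)\leq1$ for every edge.
\item[(R3)] The function $x\mapsto R_{x,u}-R_{x,v}$ equals
$2\LL^\dag\bb_{v,u}$ up to an additive constant. Hence it is harmonic outside
$\{u,v\}$.
\end{itemize}
The \emph{mean resistance} of $u$ is
\[
a_u=\frac1n\sum_{x\in\Vcal}R_{u,x}.
\]
It is the reciprocal of the information centrality of $u$~\cite{SZ89}. By
(R1),
\begin{equation}
\label{lip.eqn}
|a_u-a_v|\leq R_{u,v}.
\end{equation}

\section{Problem Formulation}
\label{prob.sec}

\subsection{System Dynamics}

Party $0$ has one leader $u$, and party $1$ has one leader $v\neq u$. In the
\emph{influenced leader system} of~\cite{YCP19} with common stubbornness
$\kappa$, the opinions evolve by
\[
\dot{\xx}=-\LL\xx-\kappa\xx_u\ee_u+\kappa(1-\xx_v)\ee_v .
\]
In the \emph{absolute leader system}, $\xx_u=0$ and $\xx_v=1$ are fixed, and
$\dot{\xx}_y=-(\LL\xx)_y$ at all other nodes. We denote this system by
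$\kappa=\infty$, with $1/\kappa=0$. Throughout, $\kappa\in[1,\infty]$.

Each system has a unique steady state $\hat{\xx}$. The \emph{average opinion}
and the \emph{deviation} of the pair are
\[
\mu(u,v)=\frac1n\sum_{y\in\Vcal}\hat{\xx}_y,\qquad
f(u,v)=\Big|\mu(u,v)-\frac12\Big| .
\]
For absolute leaders, $\mu(u,v)$ is the probability that a random walk from a
uniformly random node visits $v$ before $u$.

\subsection{Balancing Problems}

\begin{definition}
The \emph{imbalance} of $\Gcal$ is
$\beta(\Gcal)=\min_{u\neq v}f(u,v)$. A node $u$ is
\emph{$\eps$-unrivaled} if $f(u,v)>\eps$ for all $v\neq u$. The set of these
nodes is $U_\eps$.
\end{definition}

Both notions depend on $\kappa$. A party led by an $\eps$-unrivaled node
cannot be neutralized to within $\eps$ by any one opponent.

\begin{problem}[Balanced Pair]
\label{pair.prob}
Determine $\beta(n,W,\kappa)$, the maximum of $\beta(\Gcal)$ over all
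connected undirected graphs with $n$ nodes and edge weights in $[1,W]$.
\end{problem}

\begin{problem}[Unrivaled Leaders]
\label{rival.prob}
Determine how large a fraction of the nodes can be $\eps$-unrivaled when
$\eps$ is small.
\end{problem}

\section{Analysis}
\label{analysis.sec}

In this section, we bound the number of unrivaled nodes. The existence of a
balanced pair follows as a corollary.

\subsection{Deviation and Mean Resistance}

We start from the two-leader formula of~\cite[Sec.~IV-B]{YCP19}, and include
its short derivation.

\begin{lemma}[\cite{YCP19}]
\label{formula.lem}
For distinct leaders $u,v$ and every node $y$,
\begin{equation}
\label{state.eqn}
\hat{\xx}_y=\frac12+\frac{R_{y,u}-R_{y,v}}{2(R_{u,v}+2/\kappa)} .
\end{equation}
Consequently,
\begin{equation}
\label{dev.eqn}
f(u,v)=\frac{|a_u-a_v|}{2(R_{u,v}+2/\kappa)} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\lambda=(R_{u,v}+2/\kappa)^{-1}$. The vector in (\ref{state.eqn})
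satisfies $\LL\hat{\xx}=\lambda\bb_{v,u}$ by (R3), and
$\hat{\xx}_u=1-\hat{\xx}_v=\lambda/\kappa$. These are the steady-state
equations. Averaging over $y$ gives (\ref{dev.eqn}).
\end{IEEEproof}

\begin{lemma}
\label{sort.lem}
If the nodes are ordered so that $a_{v_1}\leq\dots\leq a_{v_n}$, then
$\beta(\Gcal)=\min_i f(v_i,v_{i+1})$.
\end{lemma}
\begin{IEEEproof}
For $i<j$, the numerator of $f(v_i,v_j)$ in (\ref{dev.eqn}) is the sum of the
numerators of the consecutive pairs from $i$ to $j$. By (R1), its denominator
is at most the sum of their denominators.
\end{IEEEproof}

\subsection{Counting Unrivaled Nodes}

Fix $0<\eps\leq1/2$, and let $N=1/(2\eps)\geq1$. By (\ref{dev.eqn}),
\begin{equation}
\label{sep.eqn}
R_{u,v}+2/\kappa<N|a_u-a_v|\qquad(u\in U_\eps,\ v\neq u).
\end{equation}
So a node whose mean resistance is close to that of an unrivaled node $u$
must be close to $u$ in the network. The first consequence is that an
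unrivaled node far from the center acts as a bottleneck, behind which only a
minority can live.

\begin{lemma}
\label{tail.lem}
Let $a_{\min}=\min_x a_x$. If $u\in U_\eps$ and $a_u>a_{\min}+N$, then fewer
than $n/2$ nodes $x$ satisfy $a_x\geq a_u$.
\end{lemma}

The remaining unrivaled nodes have mean resistances in an interval of length
$N$. By (R2) and (\ref{sep.eqn}), many of them can fit there only if their
degrees are large. The next lemma limits that possibility.

\begin{lemma}
\label{degree.lem}
For every $d>0$, at most $50NWn/d$ nodes of $U_\eps$ have weighted degree
greater than $d$.
\end{lemma}

These lemmas are proved in Appendices~\ref{tail.app} and~\ref{degree.app}.
Together they give the main upper bound.

\begin{theorem}
\label{count.thm}
For every connected undirected graph with $n$ nodes and weights in $[1,W]$,
every $\kappa\in[1,\infty]$, and every $0<\eps\leq1/2$,
\begin{equation}
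\label{count.eqn}
|U_\eps|\leq\frac n2+1+
\min\Big\{5\sqrt{\frac{Wn}{\eps^3}},\ \frac{\kappa}{8\eps^2}\Big\}.
\end{equation}
In addition, if $\Delta=\max_{u,v}R_{u,v}$, then
\begin{equation}
\label{diam.eqn}
|U_\eps|\leq1+\frac1\eps
\min\Big\{\sqrt{50Wn\Delta},\ \frac{\kappa\Delta}{4}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $X\subseteq U_\eps$ have its mean resistances in an interval of length
$\Lambda>0$. By (\ref{sep.eqn}), these values are more than $2/(\kappa N)$
apart, so $|X|\leq1+\kappa N\Lambda/2$.

By (\ref{sep.eqn}) and (R2), the nodes of $X$ with degree at most $d$ have
values more than $1/(Nd)$ apart. With Lemma~\ref{degree.lem}, this gives
\[
|X|\leq1+Nd\Lambda+50NWn/d .
\]
Taking $d=\sqrt{50Wn/\Lambda}$, we conclude that
\begin{equation}
\label{window.eqn}
|X|\leq1+N\min\big\{2\sqrt{50Wn\Lambda},\ \kappa\Lambda/2\big\}.
\end{equation}
By (\ref{lip.eqn}), we may take $X=U_\eps$ and $\Lambda=\Delta$, which proves
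(\ref{diam.eqn}). For (\ref{count.eqn}), take
$X=\{u\in U_\eps:a_u\leq a_{\min}+N\}$ and $\Lambda=N$. If
$U_\eps\setminus X$ is nonempty, apply Lemma~\ref{tail.lem} to its node of
least mean resistance to get $|U_\eps\setminus X|<n/2$.
\end{IEEEproof}

For an unweighted graph, (\ref{count.eqn}) shows that at least
$(1/2-o(1))n$ nodes have a rival within $\eps$ whenever
$\eps n^{1/3}\to\infty$. Since $\Delta$ is at most the hop diameter,
(\ref{diam.eqn}) says more for unweighted graphs of diameter $o(n)$: all but
$o(n)$ of their nodes have a rival with deviation $o(1)$.

\subsection{Existence of a Balanced Pair}

\begin{corollary}
\label{pair.cor}
Under the assumptions of Theorem~\ref{count.thm},
\[
\beta(\Gcal)\leq\min\big\{1/2,\ 6(W/n)^{1/3},\ (\kappa/n)^{1/2}\big\}.
\]
\end{corollary}
\begin{IEEEproof}
The bound $1/2$ is immediate. If $\eps=6(W/n)^{1/3}\leq1/2$, then
$n\geq1728$, and (\ref{count.eqn}) gives $|U_\eps|\leq0.85n+1<n$. If
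$\eps=(\kappa/n)^{1/2}\leq1/2$, then $n\geq4$, and
$|U_\eps|\leq5n/8+1<n$. In both cases some node has a rival within $\eps$.
\end{IEEEproof}

\section{Constructions}
\label{cons.sec}

In this section, we show that the rate in Corollary~\ref{pair.cor} and the
term $n/2$ in (\ref{count.eqn}) are optimal, and that the restriction to
undirected graphs is needed.

\subsection{Construction Intuition}

Consider unweighted graphs and absolute leaders, and aim for imbalance of
order $1/N$. The analysis suggests placing the nodes in a range of mean
resistance of length about $N$, with degrees about $N$ and spacing about
$1/N^2$. This leaves room for about $N^3$ nodes.

The difficulty is that a dense cluster has many nodes of equal degree, and
such nodes tend to be evenly matched. They have to be separated by
second-order terms in their resistances. The following two-terminal gadget
does this.

\begin{lemma}
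\label{gadget.lem}
For every sufficiently large even $m$, there is a connected unweighted graph
$\Hcal$ with two terminals $s,t$ and $8m$ inner nodes such that:
\begin{enumerate}
\item $R_{s,t}=2/m$;
\item $R_{u,s}=R_{u,t}\in[1.1/m,\,1.51/m]$ for every inner node $u$;
\item $|R_{u,s}-R_{v,s}|\geq1/(400m^2)$ for all distinct inner nodes $u,v$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{gadget.app}. We string copies of the gadget
along five rays that leave a common center. The rays have slightly different
sizes, so mean resistance grows along them at slightly different rates. This
keeps nodes on different rays from being evenly matched.

\subsection{Networks Without a Well-Balanced Pair}

\begin{theorem}
\label{main.thm}
There are absolute constants $c>0$ and $n_0$ such that, for all $n\geq n_0$,
$W\geq1$, and $\kappa\in[1,\infty]$,
\[
c\,\eta\leq\beta(n,W,\kappa)\leq6\,\eta,
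\]
where $\eta=\min\{1,(W/n)^{1/3},(\kappa/n)^{1/2}\}$.
\end{theorem}

The upper bound is Corollary~\ref{pair.cor}, and the lower bound is proved in
Appendix~\ref{main.app}. We have not optimized $c$ or $n_0$.

Theorem~\ref{main.thm} solves Problem~\ref{pair.prob} up to a constant
factor. On unweighted graphs, the answer has order $n^{-1/3}$ for absolute
leaders and $n^{-1/2}$ for leaders with $\kappa=1$. The two regimes meet at
$\kappa=n^{1/3}$.

\subsection{Networks in Which Half of the Nodes Are Unrivaled}

\begin{proposition}
\label{half.prop}
If $2/n\leq\eps\leq1/8$, there is a connected unweighted graph with $n$ nodes
in which $|U_\eps|\geq\lfloor(1/2-4\eps)n\rfloor$ for every
$\kappa\in[1,\infty]$.
\end{proposition}
\begin{IEEEproof}
Let $\ell=\lfloor(1/2-4\eps)n\rfloor$. Attach a path with $\ell$ further
nodes to a node $o$ of a clique with $n-\ell$ nodes. By (R1), each step along
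the path away from $o$ raises $a$ by at least $1-2\ell/n\geq8\eps$. Two nodes
at distance $i$ on the path, including $o$, therefore have deviation at least
$8\eps i/(2i+4)>\eps$.

Any other clique node $y$ has $R_{y,o}=2/(n-\ell)\leq4/n$ and
$a_y-a_o=R_{y,o}\,\ell/n\leq2/n\leq\eps$. Its deviation with the $i$-th path
node is at least $(8i-1)\eps/(2i+4+8/n)$, which exceeds $\eps$ because
$n\geq16$. Hence all $\ell$ path nodes are $\eps$-unrivaled.
\end{IEEEproof}

We can now answer Problem~\ref{rival.prob} for unweighted graphs and absolute
leaders. If $\eps<cn^{-1/3}$ and $n\geq n_0$, all nodes can be
$\eps$-unrivaled. If $\eps\to0$ and $\eps n^{1/3}\to\infty$, the largest
possible fraction of $\eps$-unrivaled nodes tends to $1/2$.

\subsection{Directed Networks}
\label{dir.sec}

In an unweighted directed graph, the steady-state opinion of a follower is
the mean opinion of its out-neighbors. We define $\mu$ and $f$ as before.

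\begin{proposition}
\label{dir.prop}
For every large $n$, there is a strongly connected unweighted directed graph
with $n$ nodes in which every pair of absolute leaders has
$f(u,v)\geq1/1000$. Every node of this graph has equal in-degree and
out-degree, both at most $5$.
\end{proposition}

The proof is in Appendix~\ref{dir.app}.

\section{Conclusion}
\label{conc.sec}

We have determined, up to constant factors, how well the best pair of equally
stubborn leaders balances a connected undirected network in the worst case.
For unweighted networks and absolute leaders the rate is $n^{-1/3}$, and at
any larger vanishing scale, asymptotically half of the nodes are guaranteed a
rival. Our extremal unweighted networks contain dense clusters. The optimal
rates for trees and for graphs of bounded degree remain open.

\appendix

\subsection{Proof of Lemma~\ref{tail.lem}}
\label{tail.app}

\begin{IEEEproof}
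Choose $o$ with $a_o=a_{\min}$, and put $R=R_{o,u}$. By (\ref{lip.eqn}),
$R>N$. Let $A=\{x:a_x\geq a_u\}$, so that $o\notin A$, and let
$g(x)=R_{x,o}-R_{x,u}$.

Call $y\in A$ a \emph{boundary node} if $y=u$ or if $y$ has a neighbor
$x\notin A$. For a boundary node $y\neq u$ we have $a_x<a_u\leq a_y$. Then
(\ref{sep.eqn}), (\ref{lip.eqn}), and (R2) give
\[
R_{u,y}<N(a_y-a_u)\leq N(a_y-a_x)\leq NR_{x,y}\leq N .
\]
By (R1), every boundary node thus satisfies
$g(y)\geq R-2R_{u,y}\geq R-2N$.

Each other node of $A$ has all its neighbors in $A$, and $g$ is harmonic
there by (R3). Since $\Gcal$ is connected, the minimum of $g$ over $A$ is
attained at a boundary node. So $g\geq R-2N$ on $A$. Outside $A$, (R1) gives
$g\geq-R$. Writing $p=|A|/n$ and averaging $g$, we get
\begin{align*}
a_o-a_u&\geq p(R-2N)-(1-p)R\\
&=(2p-1)(R-N)-N .
\end{align*}
If $p\geq1/2$, this gives $a_u-a_o\leq N$, contrary to the hypothesis.
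\end{IEEEproof}

\subsection{Proof of Lemma~\ref{degree.lem}}
\label{degree.app}

\begin{IEEEproof}
Let $u_1,\dots,u_k$ be the nodes of $U_\eps$ with degree in $(d,2d]$, in
increasing order of mean resistance. We show that $k\leq25NWn/d$. Summing
this bound over $d,2d,4d,\dots$ proves the lemma. Assume $k\geq1$.

By (\ref{sep.eqn}) and (R2), consecutive values $a_{u_i}$ differ by more than
$1/(2Nd)$. So (\ref{lip.eqn}) gives
\begin{equation}
\label{far.eqn}
R_{u_i,u_j}\geq\frac{j-i}{2Nd}\qquad(i<j).
\end{equation}
For $x\in\Vcal$, let $w_{x,i}=w(x,u_i)$ and $J_x=\sum_iw_{x,i}$. Define
\[
\MM=\sum_{x:J_x>0}\frac1{J_x}\sum_{i<j}w_{x,i}w_{x,j}\,
\bb_{u_i,u_j}\bb_{u_i,u_j}^\top .
\]
For any vector $\zz$, the contribution of $x$ to $\zz^\top\MM\zz$ is
\[
\min_{\xi\in\mathbb{R}}\sum_iw_{x,i}(\zz_{u_i}-\xi)^2
\leq\sum_iw_{x,i}(\zz_{u_i}-\zz_x)^2 .
\]
When we sum over $x$, each edge appears at most twice, so $\MM\preceq2\LL$.
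The matrix $(\LL^\dag)^{1/2}\MM(\LL^\dag)^{1/2}$ therefore has eigenvalues at
most $2$ and rank at most $k$. Its trace is
$\mathrm{Tr}(\LL^\dag\MM)\leq2k$. With (\ref{far.eqn}), we obtain
\begin{equation}
\label{trace.eqn}
\sum_{x:J_x>0}\frac1{J_x}\sum_{i<j}w_{x,i}w_{x,j}(j-i)\leq4Ndk .
\end{equation}

Fix $x$ and drop it from the notation. Let $P_i=w_1+\dots+w_i$ and
$F(p)=p(J-p)$. Then $\sum_{i<j}w_iw_j(j-i)=\sum_iF(P_i)$. Integrating the
quadratic $F$ over each interval $[P_{i-1},P_i]$ yields
\begin{align*}
\frac{J^3}6&=\sum_i\Big(\frac{w_i}2\big(F(P_{i-1})+F(P_i)\big)
+\frac{w_i^3}6\Big)\\
&\leq W\sum_iF(P_i)+\frac{WJ^2}6 .
\end{align*}
Hence the term of $x$ in (\ref{trace.eqn}) is at least
$(J_x^2-WJ_x)/(6W)$.

Let $D=\sum_xJ_x=\sum_id_{u_i}\geq kd$. By the Cauchy-Schwarz inequality,
(\ref{trace.eqn}), and $N\geq1$,
\[
\frac{D^2}n\leq\sum_xJ_x^2\leq24NWdk+WD\leq25NWD .
\]
Therefore $kd\leq D\leq25NWn$.
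\end{IEEEproof}

\subsection{Proof of Lemma~\ref{gadget.lem}}
\label{gadget.app}

All implied constants in this proof are absolute.

\subsubsection{The Graph}
Let $\Acal$ be the graph on $\{1,\dots,m\}$ in which distinct nodes $i,j$ are
adjacent when $i+j>m$. The degree $\tau_i$ of $i$ is $i$ for $i\leq m/2$ and
$i-1$ otherwise.

Let $\Qcal$ be the graph on $\{0,\dots,7\}$ consisting of the tree with edges
$12,13,34,15,56,67$ and all edges from $0$ to the other nodes. Let $k_q$ be
the degree of $q$ in $\Qcal$, and let $\rho_q$ be the resistance between $0$
and $q$ in $\Qcal$. The series and parallel rules give the following values;
for example, $1/\rho_1=1+\frac12+\frac35+\frac8{13}$.
\begin{center}
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|c|c|ccc|ccc}
$q$ & 0 & 1 & 5 & 3 & 6 & 2 & 4 & 7\\ \hline
$k_q$ & 7 & 4 & 3 & 3 & 3 & 2 & 2 & 2\\
$353\rho_q$ & 0 & 130 & 155 & 162 & 166 & 209 & 217 & 218
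\end{tabular}
\end{center}
We use two properties of this table. For $q\neq q'$,
\begin{align}
k_q=k_{q'}\ &\Longrightarrow\
\tfrac1{353}\leq|\rho_q-\rho_{q'}|\leq\tfrac{11}{353},
\label{same.eqn}\\
k_q<k_{q'}\ &\Longrightarrow\
\rho_q-\rho_{q'}-k_{q'}^{-2}\geq\tfrac1{353}.
\label{diff.eqn}
\end{align}

Take eight copies $V_0,\dots,V_7$ of $\Acal$, and write $(q,i)$ for node $i$
of $V_q$. Join $V_q$ completely to $V_{q'}$ whenever $qq'$ is an edge of
$\Qcal$. Add terminals $s$ and $t$, each adjacent to all of $V_0$. Call this
graph $\Hcal_0$. Each node of $V_q$ has $D_q$ neighbors outside $V_q$, where
$D_0=7m+2$ and $D_q=k_qm$ for $q\geq1$.

Let $F$ be the matching of edges $(q,i)(q',i)$ with $i\leq m/2$ and
$qq'\in\{05,12,34,67\}$. The gadget is $\Hcal=\Hcal_0-F$.

Exchanging $s$ and $t$ is an automorphism of $\Hcal$, so $R_{u,s}=R_{u,t}$
for inner nodes $u$. Also, $\bb_{s,t}$ is a Laplacian eigenvector with
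eigenvalue $m$, so $R_{s,t}=2/m$.

\subsubsection{Resolvent of $\Acal$}
For $D\in\{D_0,\dots,D_7\}$, let $\GG=(\LL^{\Acal}+D\II)^{-1}$. This matrix
is symmetric and nonnegative, with row sums $1/D$. From the identity
$(D+\tau_i)\GG_{i,j}=1_{i=j}+\sum_{l\sim i}\GG_{l,j}$, we get
\begin{equation}
\label{entry.eqn}
\GG_{i,j}=\frac{1_{i=j}}{D+\tau_i}+O(m^{-2}).
\end{equation}
Let $i<m$ with $i\neq m/2$. Among the nodes other than $i$ and $i+1$, only
$j=m-i$ distinguishes these two, and it is adjacent to $i+1$. Thus
\[
(\LL^{\Acal}+D\II)\bb_{i+1,i}=\lambda\bb_{i+1,i}+\bb_{i+1,j},
\]
where $\lambda=D+\tau_i+1_{i\sim i+1}$. Multiplying on the left by
$(\ee_i+\ee_{i+1})^\top\GG$ and using (\ref{entry.eqn}) gives
\begin{equation}
\label{step.eqn}
\GG_{i,i}-\GG_{i+1,i+1}=(D+i)^{-2}+O(m^{-3}).
\end{equation}
For $i=m/2$ this difference is $0$, since exchanging $i$ and $i+1$ is an
automorphism of $\Acal$.

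\subsubsection{Resistances in $\Hcal_0$}
Let $\LL_0$ be the Laplacian of $\Hcal_0$. The zero-sum vectors supported on
$V_q$ form an invariant subspace, on which $\LL_0$ acts as
$\LL^{\Acal}+D_q\II$. The vectors that are constant on every $V_q$ form the
orthogonal complement of these subspaces. For $u=(q,i)$, write
\[
\bb_{u,s}=(\ee_u-\one_{V_q}/m)+(\one_{V_q}/m-\ee_s).
\]
The first summand contributes
\[
\Gamma_q(i)=\GG_{i,i}-\frac1{mD_q}
\]
to the resistance, where $\GG$ is taken with $D=D_q$. The second contributes
the resistance from $V_q$ to $s$ after each part is contracted to a node.
This is $\rho_q/m^2+1/m$. Hence
\begin{equation}
\label{h0.eqn}
R^{\Hcal_0}_{u,s}=\frac1m+\frac{\rho_q}{m^2}+\Gamma_q(i).
\end{equation}
The first summand has squared norm $1-1/m$, and the eigenvalues of
$\LL^{\Acal}$ lie in $[0,m]$. So
\begin{equation}
\label{range.eqn}
\frac{1-1/m}{D_q+m}\leq\Gamma_q(i)\leq\frac{1-1/m}{D_q}.
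\end{equation}
In the contracted network, the potentials of the eight parts differ by at
most $\rho_q/m^2$. Together with (\ref{entry.eqn}), this shows that
$\zz=\LL_0^\dag\bb_{u,s}$ satisfies, at every inner node $x$,
\begin{equation}
\label{pot.eqn}
\zz_x=\zeta+\frac{1_{x=u}}{D_q+\tau_i}+O(m^{-2}),
\end{equation}
where $\zeta$ does not depend on $x$.

\subsubsection{Deleting the Matching}
The graph $\Hcal_0$ contains a spanning complete bipartite graph with sides
of sizes $m$ and $7m+2$, so $\|\LL_0^\dag\|\leq1/m$. The Laplacian $\LL_F$ of
the matching has norm $2$. Thus $\Hcal$ is connected, and a Neumann series on
$\one^\perp$ gives, in operator norm,
\[
(\LL_0-\LL_F)^\dag=\LL_0^\dag+\LL_0^\dag\LL_F\LL_0^\dag+O(m^{-3}).
\]
The matching has $2m$ edges and covers $u$ exactly when $i\leq m/2$. By
(\ref{pot.eqn}),
$\zz^\top\LL_F\zz=1_{i\leq m/2}(D_q+i)^{-2}+O(m^{-3})$. Therefore
\begin{equation}
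\label{final.eqn}
R^{\Hcal}_{u,s}=\frac1m+\frac{\rho_q}{m^2}+\gamma_q(i)+O(m^{-3}),
\end{equation}
where $\gamma_q(i)=\Gamma_q(i)+1_{i\leq m/2}(D_q+i)^{-2}$. By
(\ref{step.eqn}), for all $i<m$, now including $i=m/2$,
\begin{equation}
\label{gap.eqn}
\gamma_q(i)-\gamma_q(i+1)=(D_q+i)^{-2}+O(m^{-3}).
\end{equation}

\subsubsection{Separation}
By (\ref{range.eqn}) and (\ref{final.eqn}), $mR_{u,s}$ lies between
$9/8-o(1)$ and $3/2+o(1)$. This proves the second claim. For the third, let
$u=(q,i)$ and $v=(q',i')$ be distinct, and put
$\sigma=m^2|R_{u,s}-R_{v,s}|$.
\begin{itemize}
\item If $q=q'$, then (\ref{gap.eqn}) gives $\sigma\geq1/64-o(1)$.
\item If $q\neq q'$ and $k_q=k_{q'}$, then $\gamma_q=\gamma_{q'}$ and
$D_q\leq3m$. For $i=i'$, (\ref{same.eqn}) gives $\sigma\geq1/353-o(1)$. For
$i\neq i'$, (\ref{gap.eqn}) and (\ref{same.eqn}) give
$\sigma\geq1/16-11/353-o(1)$.
\item If $k_q<k_{q'}$, then $D_q+m\leq D_{q'}$. By (\ref{range.eqn}),
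$\gamma_q(i)\geq\gamma_{q'}(i')-(k_{q'}m)^{-2}$, so (\ref{diff.eqn}) gives
$\sigma\geq1/353-o(1)$.
\end{itemize}
Up to exchanging $u$ and $v$, these are all the cases. In each of them
$\sigma\geq1/400$ for large $m$. \hfill\IEEEQED

\subsection{Proof of the Lower Bound in Theorem~\ref{main.thm}}
\label{main.app}

\subsubsection{Parameters}
Let $T_0$ be a sufficiently large absolute constant, and let $n\geq T_0^2$.
Set
\begin{align*}
T&=\big\lceil\max\{T_0,(n/W)^{1/3},(n/\kappa)^{1/2}\}\big\rceil,\\
\omega&=\max\{1,n/T^3\}.
\end{align*}
Then $1\leq\omega\leq W$ and $T\leq2\sqrt n$. Let $m$ be the least even
integer that is at least
$\sqrt{3n/(T\omega)}=\sqrt3\min\{\sqrt{n/T},T\}$. We have
\begin{equation}
\label{par.eqn}
\sqrt{T_0}\leq m\leq2T,\qquad\frac{3n}T\leq\omega m^2\leq\frac{4n}T .
\end{equation}
Put $B=8m+1$ and $h=\lfloor n/(20BT)\rfloor$. By (\ref{par.eqn}),
\begin{equation}
\label{h.eqn}
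100\leq h\leq\omega m/480 .
\end{equation}
Write $n-1-5T=5BK+r$ with integers $K$ and $0\leq r<5B$. Since
$4hT\leq n/(5B)<4(h+1)T$, we have $10h\leq K+2h\leq5hT-T$. Also,
$\sum_{i\leq T}\lfloor10hi/T\rfloor\geq5hT-T$. So there are integers
$g_1,\dots,g_T$ with
\[
0\leq g_i\leq\frac{10hi}T,\qquad g_T=10h,\qquad\sum_ig_i=K+2h .
\]

\subsubsection{The Graph}
Five rays, numbered $j=0,\dots,4$, leave a center $o$. Each ray has $T$
stages in series. Stage $i$ of ray $j$ consists of an edge of weight $1$
leading to a new node $x_{j,i}$, followed by a chain of $g_i$ gadgets. The
exception is that the last stage has $g_T-jh$ gadgets.

Each gadget is a copy of $\Hcal$ with all edge weights equal to $\omega$. Its
terminal $s$ is identified with the current end of the ray, and its terminal
$t$ becomes the new end. It thus adds $B$ nodes. Finally, ray $4$ is extended
by a path of $r$ edges of weight $1$.

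The number of nodes is $1+5T+B(5(K+2h)-10h)+r=n$. Not counting $o$, the
largest ray is ray $0$, with at most $n/5+2hB\leq0.21n$ nodes.

Let $S_{j,i}$ be the set of nodes added in stage $i$ of ray $j$. By
(\ref{h.eqn}), the chain in this stage has resistance at most
\begin{equation}
\label{chain.eqn}
\frac{2g_i}{\omega m}\leq\frac i{20T}.
\end{equation}
Hence $i\leq R_{o,x_{j,i}}\leq1.05i$, and all nodes of $S_{j,i}$ are within
resistance $1.1i$ of $o$.

By Lemma~\ref{sort.lem}, it suffices to find the order of the nodes by mean
resistance and to bound $f$ for consecutive nodes.

\subsubsection{Order Within a Ray}
Call each gadget, and each edge outside the gadgets, a \emph{link}. Consider
a link with near end $s$ and far end $t$. Let $p_-$ be the fraction of nodes
on the side of $o$, including $s$. Let $p_+$ be the fraction on the far side,
including $t$. The inner nodes of the link are counted in neither. Then
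$p_-\geq0.79$ and $p_+\leq0.21$. Inner nodes are equidistant from $s$ and
$t$, so (R1) gives
\begin{equation}
\label{slope.eqn}
a_t-a_s=(p_--p_+)R_{s,t}.
\end{equation}
We call $p_--p_+\in[0.58,1]$ the \emph{slope} of the link.

In a gadget, all resistances are at most $4/(\omega m)$, and
$p_-+p_+=1-8m/n\geq0.99$. For every node $x$ of the gadget, (R1) gives
\[
a_x=C+p_-R_{x,s}+p_+R_{x,t}+E_x,\qquad0\leq E_x\leq\frac{32}{\omega n},
\]
where $C$ does not depend on $x$. By (\ref{par.eqn}),
$E_x\leq128/(T\omega m^2)$. For distinct inner nodes $u,v$,
Lemma~\ref{gadget.lem} now yields
\begin{align*}
a_u-a_s&\geq\frac{0.99\cdot1.1-0.42}{\omega m}-\frac{128}{T\omega m^2},\\
a_t-a_u&\geq\frac{1.58-1.51}{\omega m}-\frac{128}{T\omega m^2},\\
|a_u-a_v|&\geq\frac{0.99}{400\omega m^2}-\frac{128}{T\omega m^2}.
\end{align*}
So $s$ is first and $t$ is last among the nodes of the gadget, and all their
mean resistances are at least $1/(500\omega m^2)$ apart. Since
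$\omega m^2/\kappa\leq4n/(\kappa T)\leq4T$ and $m\leq2T$, any two nodes of
one gadget satisfy
\begin{equation}
\label{in.eqn}
f(u,v)\geq\frac1{1000\,(4m+2\omega m^2/\kappa)}\geq\frac1{16000\,T}.
\end{equation}
Moreover, by (\ref{chain.eqn}) and (\ref{slope.eqn}), the mean resistances in
$S_{j,i}$ lie in the interval
\begin{equation}
\label{int.eqn}
\big[a_{x_{j,i}},\ a_{x_{j,i}}+0.05\,i/T\big].
\end{equation}

\subsubsection{Order Between Rays}
Let $\delta=2hB/n$. Since $h\geq100$, we have
$0.099/T\leq\delta\leq0.1/T$. Up to the nodes $x_{j,T}$, all rays consist of
the same sequence of links. Beyond any one of these links, ray $j+1$ has $hB$
fewer nodes than ray $j$, or $hB-r\geq0.95hB$ fewer when $j=3$. Its slope is
therefore larger by an amount in $[0.95\delta,\delta]$. Summing
(\ref{slope.eqn}) over the links gives
\begin{equation}
\label{shift.eqn}
0.094\,\frac iT\leq a_{x_{j+1,i}}-a_{x_{j,i}}\leq0.105\,\frac iT .
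\end{equation}
By (\ref{int.eqn}) and (\ref{shift.eqn}), $S_{j,i}$ precedes $S_{j+1,i}$ with
a gap of at least $0.04i/T$. All values in $S_{4,i}$ are at most
$a_{x_{0,i}}+0.47$, while $a_{x_{0,i+1}}\geq a_{x_{0,i}}+0.58$ for $i<T$. So
$S_{4,i}$ precedes $S_{0,i+1}$ with a gap of at least $0.11\geq0.04i/T$. The
complete order is thus
\[
o,\ S_{0,1},\dots,S_{4,1},\ S_{0,2},\ \dots,\ S_{4,T},
\]
followed by the final path.

Consecutive nodes within one set $S_{j,i}$ lie in a common gadget and satisfy
(\ref{in.eqn}). If $u$ is the last node of $S_{j,i}$ and $v$ is the first
node of the next set, then $R_{u,v}+2/\kappa\leq2.2(i+1)+2\leq7i$, and so
$f(u,v)\geq0.04/(14T)$. The remaining consecutive pairs are $(o,x_{0,1})$ and
the edges of the final path. They have $f\geq0.58/6$.

We conclude that $\beta(\Gcal)\geq1/(16000T)$. Since $T\leq2T_0/\eta$, the
theorem follows. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{dir.prop}}
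\label{dir.app}

\begin{IEEEproof}
For $j=1,\dots,5$, take a path $o=z_{j,0},z_{j,1},\dots,z_{j,j-1}$ with edges
in both directions. The paths share only $o$. Add a directed cycle through
$z_{j,j-1}$ with a set $C_j$ of $p_jn+O(1)$ new nodes, where
$p_j=0.17+0.01j$ and the total number of nodes is $n$. This graph is strongly
connected and has the stated degrees.

Suppose both leaders lie in the same $C_j$. The one that comes later along
the cycle passes its opinion only to the nodes between them. All other
followers take the opinion of the earlier leader. So
$f\geq0.28-O(1/n)$.

Otherwise, each $C_j$ contains at most one leader. If it contains a leader
$u$, the nodes of $C_j$ before $u$ copy $u$, and those after $u$ copy
$z_{j,j-1}$. If it contains none, all its nodes copy $z_{j,j-1}$. Form an
undirected tree from the five paths, and attach each leader in a set $C_j$ as
a leaf at $z_{j,j-1}$. The steady state on this tree agrees with the original
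one. Moreover, $\mu$ is its average under a probability vector $\nu$ that
accounts for the copies. By (\ref{state.eqn}),
\[
f(u,v)=\frac{|a^\nu_u-a^\nu_v|}{2R_{u,v}},\qquad
a^\nu_u=\sum_x\nu_xR_{u,x},
\]
where resistances are taken in the tree and are at most $9$.

Crossing a tree edge away from $o$ increases $a^\nu$ by $1$ minus twice the
$\nu$-mass beyond that edge. Let $\sigma_j=1-2p_j$. Up to $O(1/n)$, the value
of $a^\nu-a^\nu_o$ is $i\sigma_j$ at $z_{j,i}$, and it lies in
$[j\sigma_j,\,j\sigma_j+2p_j]$ at a leader in $C_j$. In increasing order,
these points and intervals are
\begin{gather*}
0,\ \ 0.56,\ 0.58,\ 0.60,\ 0.62,\ \ [0.64,1.00],\\
1.12,\ 1.16,\ 1.20,\ \ [1.24,1.62],\ \ 1.68,\ 1.74,\\
[1.80,2.20],\ \ 2.24,\ \ [2.32,2.74],\ \ [2.80,3.24].
\end{gather*}
They are at least $0.02$ apart, and the two leaders correspond to different
entries. Hence $f(u,v)\geq1/900-O(1/n)$, which is at least $1/1000$ for large
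$n$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Fre56} J.~R.~P. French, ``A formal theory of social power,''
\emph{Psychol. Rev.}, vol.~63, 1956.

\bibitem{DeG74} M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer.
Statist. Assoc.}, vol.~69, 1974.

\bibitem{YCP19} Y.~Yi, T.~Castiglia, and S.~Patterson, ``Shifting opinions in
a social network through leader selection,'' arXiv:1910.13009, 2019.

\bibitem{ACFO13} D.~Acemo\u{g}lu, G.~Como, F.~Fagnani, and A.~Ozdaglar,
``Opinion fluctuations and disagreement in social networks,'' \emph{Math.
Oper. Res.}, vol.~38, 2013.

\bibitem{CF16} G.~Como and F.~Fagnani, ``From local averaging to emergent
global behaviors: The fundamental role of network interconnections,''
\emph{Syst. Control Lett.}, vol.~95, 2016.

\bibitem{VFFO14} L.~Vassio, F.~Fagnani, P.~Frasca, and A.~Ozdaglar, ``Message
passing optimization of harmonic influence centrality,'' \emph{IEEE Trans.
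Control Netw. Syst.}, vol.~1, 2014.

\bibitem{HZ18} D.~S. Hunter and T.~Zaman, ``Optimizing opinions with stubborn
agents,'' arXiv:1806.11253, 2018.

\bibitem{MA19} V.~S. Mai and E.~H. Abed, ``Optimizing leader influence in
networks through selection of direct followers,'' arXiv:1806.07070, 2018.

\bibitem{MP18} E.~Mackin and S.~Patterson, ``Maximizing diversity of opinion
in social networks,'' arXiv:1811.03706, 2018.

\bibitem{YP19} Y.~Yi and S.~Patterson, ``Disagreement and polarization in
two-party social networks,'' arXiv:1911.11338, 2019.

\bibitem{KS84} J.~Kahn and M.~Saks, ``Balancing poset extensions,''
\emph{Order}, vol.~1, 1984.

\bibitem{AK18} Y.~Alizadeh and S.~Klav\v{z}ar, ``On graphs whose Wiener
complexity equals their order and on Wiener index of asymmetric graphs,''
\emph{Appl. Math. Comput.}, vol.~328, 2018.

\bibitem{LWW17} R.~Lopez, J.~Worrell, H.~Wickus, R.~Fl\'orez, and D.~A.
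Narayan, ``Towards a characterization of graphs with distinct betweenness
centralities,'' \emph{Australas. J. Combin.}, vol.~68, 2017.

\bibitem{Fos49} R.~M. Foster, ``The average impedance of an electrical
network,'' in \emph{Reissner Anniversary Volume: Contributions to Applied
Mechanics}, 1949.

\bibitem{BC67} M.~Behzad and G.~Chartrand, ``No graph is perfect,''
\emph{Amer. Math. Monthly}, vol.~74, 1967.

\bibitem{LRH14} U.~von Luxburg, A.~Radl, and M.~Hein, ``Hitting and commute
times in large random neighborhood graphs,'' \emph{J. Mach. Learn. Res.},
vol.~15, 2014.

\bibitem{DS84} P.~G. Doyle and J.~L. Snell, \emph{Random Walks and Electric
Networks}. Mathematical Association of America, 1984.

\bibitem{KR93} D.~J. Klein and M.~Randi\'c, ``Resistance distance,''
\emph{J. Math. Chem.}, vol.~12, 1993.

\bibitem{SZ89} K.~Stephenson and M.~Zelen, ``Rethinking centrality: Methods
and examples,'' \emph{Social Networks}, vol.~11, 1989.

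\end{thebibliography}

\end{document}
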